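# A Sharp Existence Criterion for Vector Equilibrium Problems with Discontinuous Cones on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Batista, Bento and Ferreira stated an existence theorem for generalized vector equilibrium problems on Hadamard manifolds in which the ordering cone depends arbitrarily on the point. We determine how far this is true on a closed convex set with nonempty interior, in dimension at least two. In full generality the statement fails on every such set. For single-valued, separately continuous bifunctions and uniformly pointed cones in a normed space, its hypotheses guarantee a solution if and only if each ball in the set is cut by at most countably many totally geodesic hypersurfaces. In this class, existence holds in complex hyperbolic spaces of complex dimension at least two and fails in Euclidean and real hyperbolic spaces. Examples show that single-valuedness, continuity in the second variable and uniform pointedness are each indispensable.

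**Keywords** Vector equilibrium problem · Variable ordering cone · Hadamard manifold · Totally geodesic hypersurface

**AMS subject classification** 90C33 · 90C29 · 53C20 · 26B25

## 1 Introduction

In the generalized vector equilibrium problem (GVEP), each feasible point $x$ compares outcomes by means of its own cone $C(x)$. The classical existence theorems in linear spaces, such as those of Ansari and Yao [1] and Konnov and Yao [2], control this dependence by a closedness or semicontinuity condition on the complement of $-\operatorname{int}C(x)$. Some control is needed there. On $[0,1]$, the problem with $F(x,y)=y-x$, $C(0)=-\mathbb R_+$ and $C(x)=\mathbb R_+$ for $x>0$ has no solution.

Colao et al. [3] studied scalar equilibrium problems on Hadamard manifolds through a Knaster–Kuratowski–Mazurkiewicz (KKM) lemma; see [4,5] for later scalar results. Batista, Bento and Ferreira [6, Theorem 3.1] used that lemma to state an existence theorem for the GVEP with no condition on the dependence of $C(x)$ on $x$. Their proof passes from the open set $-\operatorname{int}C(x_0)$ to the sets $-\operatorname{int}C(x)$ at nearby points [6, Lemma 3.1(ii)], and the example above shows that this step is not valid.

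We show that geometry can take the place of the missing hypothesis. For single-valued, separately continuous bifunctions and uniformly pointed cones, the existence assertion of [6] is true exactly when the feasible set has, locally, at most countably many totally geodesic hypersurfaces. Kristály et al. [7] showed that several convexity notions used on Hadamard manifolds force the manifold to be Euclidean; see also [8]. Our existence result goes the other way, since it is false in Euclidean space. We know of no earlier theorem in which the geometry of the domain replaces the regularity of the cones.

The converse requires a counterexample on the whole feasible set when the hypersurfaces exist only in a small ball. Its construction adapts an idea of Bonatti and Franks [9], who obtained distinct, mutually tangent foliations from an increasing function with a Cantor set of critical points.

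Section 2 collects definitions and elementary lemmas. Section 3 contains the main theorem, the examples and the proofs. Section 4 gives concluding remarks.

## 2 Notation and Basic Definitions

Throughout, $M$ is a Hadamard manifold of finite dimension $n\ge2$, with distance $d$ and geodesic segments $[a,b]$. The set $\Omega\subseteq M$ is closed and convex, and its interior $O$ is nonempty. Balls are open unless stated otherwise. We use two standard properties of convex sets; see [10, Sect. 1].

**(P1)** If $S$ is convex, $p\in\operatorname{int}S$ and $z\in S$, then $[p,z)\subset\operatorname{int}S$.

**(P2)** If $U$ is open and convex and $z\notin U$, there is a unit vector $N\in T_zM$ with $\langle N,\exp_z^{-1}y\rangle<0$ for all $y\in U$.

A real function $\psi$ on a convex set is *quasi-affine* iff $\psi$ and $-\psi$ are quasiconvex, that is, iff $\psi$ is monotone on every segment.

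A *wall* of a ball $B$ is a connected, embedded, totally geodesic hypersurface $L\subset B$ that is closed in $B$. If $N$ is a unit normal at $z\in L$, then
$$L=\{y\in B:\ \langle N,\exp_z^{-1}y\rangle=0\}.\tag{1}$$
Indeed, a geodesic tangent to $L$ stays in $L$ while it stays in $B$, so the right side is an open and closed subset of $L$. Hence $L$ is convex, and a segment of $B$ not contained in $L$ meets $L$ at most once, transversally. It follows that the two sides of $L$ in $B$, open or closed, are convex.

Let $K$ be a closed convex cone in a normed space. A map $f$ on a convex set is *$K$-quasiconvex-like* iff, whenever $z\in[a,b]$, we have $f(a)-f(z)\in K$ or $f(b)-f(z)\in K$. This is the geodesic form of Ferro's proper quasiconvexity [11]. It implies that $\ell\circ f$ is quasiconvex for every linear functional $\ell$ that is nonnegative on $K$. A point $m\in[a,b]$ is a *valley point* iff $f(z')-f(z)\in K$ whenever $z'\in[a,b]$ and $z\in[m,z']$.

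**Lemma 2.1** *Let $G:\Omega\rightrightarrows\Omega$ have closed values, one of them compact. If $\operatorname{conv}(A)\subset\bigcup_{y\in A}G(y)$ for every finite $A\subset\Omega$, then $\bigcap_{y\in\Omega}G(y)\ne\varnothing$.*

*Proof* This is [3, Lemma 3.1]. □

The next fact is essentially known from the linear theory of proper quasiconvexity.

**Lemma 2.2** *A continuous map $f$ is $K$-quasiconvex-like iff every segment has a valley point. In that case, the valley points of $[a,b]$ are the points $m\in[a,b]$ with $f([a,b])\subset f(m)+K$.*

*Proof* Sufficiency is clear. Let $f$ be $K$-quasiconvex-like, and for $u\in[a,b]$ put $I_u=\{z\in[a,b]:f(u)-f(z)\in K\}$. The closed sets $I_u\ni u$ and $I_{u'}\ni u'$ cover $[u,u']$, so they share a point $u''$, and $I_{u''}\subset I_u\cap I_{u'}$. By compactness, some $m$ lies in every $I_u$. The definition applied to $[m,z']$ shows that any such $m$ is a valley point. Conversely, a valley point lies in every $I_u$. □

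**Lemma 2.3** *Let $w\in C^2(M)$ have compact support, and let $\kappa>0$ satisfy*
$$\kappa\left(\sup\|\operatorname{Hess}w\|+\sup\|\operatorname{grad}w\|^2\right)\le1.\tag{2}$$
*If $\beta\in C^1(\mathbb R)$, $|\beta'|\le\kappa$ and $\beta'$ is $\kappa$-Lipschitz, then $\frac12d^2(\cdot,p)-\beta\circ w$ is convex for every $p\in M$.*

*Proof* Along a unit speed geodesic, $\frac12d^2(\cdot,p)$ has second derivative at least $1$, while the derivative of $\beta\circ w$ is $1$-Lipschitz. □

**Lemma 2.4** *Let $g,h:M\to\mathbb R$ and let $E\subset M$, possibly empty. Suppose that $E\cup\{g\le s\}\cup\{h\le t\}$ is convex for all $s,t\in\mathbb R$. If $z\in[a,b]\setminus E$, then some $u\in\{a,b\}\setminus E$ satisfies $g(z)\le g(u)$ and $h(z)\le h(u)$.*

*Proof* Otherwise, for $s$ and $t$ slightly below $g(z)$ and $h(z)$, the union contains $a$ and $b$ but not $z$. □

## 3 Generalized Vector Equilibrium Problem with Discontinuous Cones

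Let $\mathbb Y$ be a real normed space. For each $x\in\Omega$, let $C(x)\subset\mathbb Y$ be a closed convex cone with nonempty interior. The solution set of the GVEP for $F:\Omega\times\Omega\rightrightarrows\mathbb Y$ is
$$S^*=\{x\in\Omega:\ F(x,y)\not\subset-\operatorname{int}C(x)\ \text{ for all }y\in\Omega\}.$$
The hypotheses of [6, Theorem 3.1] are the following.

**h1.** $F(x,x)\not\subset-\operatorname{int}C(x)$ for all $x$.

**h2.** $F(\cdot,y)$ is upper semicontinuous for all $y$.

**h3.** For all $x,a,b\in\Omega$ and $z\in[a,b]$, either $F(x,z)\subset F(x,a)-C(x)$ or $F(x,z)\subset F(x,b)-C(x)$.

**h4.** For some compact $D\subset\Omega$ and some $y_0\in\Omega$, we have $F(x,y_0)\subset-\operatorname{int}C(x)$ whenever $x\in\Omega\setminus D$.

As in [1], the alternative in **h3** may depend on $z$. We consider three further hypotheses. None of them relates the positions of the cones at different points.

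**h5.** $F$ is single-valued, so that **h2** means continuity of $F(\cdot,y)$.

**h6.** $F(x,\cdot)$ is continuous for all $x$.

**h7.** The cones are *uniformly pointed*: there are $\theta>0$ and functionals $\ell_x\in\mathbb Y^*$ with $\|\ell_x\|\le1$ such that $\ell_x(v)\ge\theta\|v\|$ for all $x\in\Omega$ and $v\in C(x)$.

Any finite family of closed, convex, pointed cones in $\mathbb R^m$ is uniformly pointed. For single-valued $F$, define
$$S^\sharp=\{x\in\Omega:\ F(x,y)-F(x,x)\in C(x)\ \text{ for all }y\in\Omega\}.$$
Since $\operatorname{int}C(x)+C(x)\subset\operatorname{int}C(x)$, hypothesis **h1** gives
$$F(x,y)-F(x,x)\in C(x)\ \Longrightarrow\ F(x,y)\notin-\operatorname{int}C(x).\tag{3}$$
In particular, $S^\sharp\subset S^*$.

**Theorem 3.1** *Let $\Omega$ be a closed convex set with nonempty interior in a Hadamard manifold of dimension $n\ge2$. The following are equivalent.*

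(i) *Every ball contained in $\Omega$ has at most countably many walls.*

(ii) *Every continuous quasi-affine function on a ball contained in $\Omega$ is constant.*

(iii) *For every normed space $\mathbb Y$ and every pair $(F,C)$ satisfying **h1**–**h7**, the set $S^\sharp$ is a nonempty compact subset of $S^*$.*

(iv) *We have $S^*\neq\varnothing$ for every pair $(F,C)$ satisfying **h1**–**h7** in which $\mathbb Y=\mathbb R^2$, $F$ is jointly continuous, $F(x,x)\equiv0$, and $C$ is constant outside one point.*

**Corollary 3.1** *The conditions of Theorem 3.1 fail if $n=2$. If $M$ is a symmetric space, they hold iff its de Rham decomposition has no Euclidean factor and no real hyperbolic factor.*

*Proof* On a surface, every chord of a ball is a wall. If $M$ has a Euclidean or real hyperbolic factor, the preimages of hyperplanes of that factor give uncountably many walls in every ball.

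An irreducible symmetric space of noncompact type that is not real hyperbolic contains no totally geodesic hypersurface. This is a theorem of Iwahori; see [12, Theorem 1.2]. Such a space satisfies (i), and hence (ii). On a ball in a product of such spaces, a continuous quasi-affine function is therefore constant on each slice parallel to a factor. So it is locally constant, and hence constant. □

Thus (iii) holds in complex hyperbolic space of complex dimension at least two. It also holds in the space of real positive definite $m\times m$ matrices of determinant one, $m\ge3$, with the affine-invariant metric. It fails if the determinant constraint is removed.

The next three examples work on every $\Omega$. They show that none of **h5**, **h6**, **h7** can be omitted. Put
$$C_+=\{v\in\mathbb R^2:2v_1+v_2\ge0,\ 3v_1+v_2\ge0\},\qquad C_-=\{v\in\mathbb R^2:(v_2,v_1)\in C_+\},$$
and $e=(1,-1)$. Both cones are pointed and contain $\mathbb R^2_+\setminus\{0\}$ in their interiors, and $\pm e\in\operatorname{int}C_\pm$.

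Fix distinct $x_0,x_1\in O$ and let $R=\frac12d^2(\cdot,x_0)$. Let $w\le0$ be a smooth nondecreasing function of $d^2(\cdot,x_1)$, with $w(x_1)<0$ and with compact support not containing $x_0$. Then $w$ is quasiconvex, and after scaling $-w\le R$. In each example,
$$F(x,x_0)\subset-\operatorname{int}C(x)\quad(x\ne x_0),\qquad F(x_0,x_1)\subset-\operatorname{int}C(x_0).\tag{4}$$
These inclusions give $S^*=\varnothing$, and also **h4** with $D=\{x_0\}$.

*Example 3.1* (Set values) Let $C(x)=\mathbb R_+$ for $x\ne x_0$, let $C(x_0)=-\mathbb R_+$, and define the intervals
$$F(x,y)=[-w(y)-R(x),\ R(y)-R(x)].$$
They are compact and vary continuously, and $0\in F(x,x)$. Hypothesis **h3** follows from quasiconvexity of $R$ when $x\neq x_0$, and of $w$ when $x=x_0$. Both **h7** and (4) hold. Hence [6, Theorem 3.1], as stated, fails on every $\Omega$.

*Example 3.2* (Discontinuity in $y$) Let $C(x)=C_+$ for $x\ne x_0$ and $C(x_0)=C_-$. With $\varphi=\min\{1,d(\cdot,x_0)\}$, put
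$$F(x,y)=\begin{cases}(\varphi(y)-\varphi(x))\,e,&y\in[x_0,x_1],\\ (1,1),&\text{otherwise.}\end{cases}$$
The vector $(1,1)$ dominates every value of $F$ componentwise, and $\varphi$ is monotone on $[x_0,x_1]$. This gives **h3**. Hypotheses **h1**, **h2**, **h5**, **h7** and the inclusions (4) are immediate.

*Example 3.3* (Pointed cones that are not uniformly pointed) Let $\Gamma\subset[0,1]$ be the ternary Cantor set and $Z=\Gamma+\mathbb Z$. Let $\nu$ be the Cantor function, extended by $\nu(t+1)=\nu(t)+1$. Put $V(t)=\kappa\int_0^t\operatorname{dist}(u,Z)\,du$, with $\kappa$ chosen so that $V(1)=1$. Then $V$ is an increasing homeomorphism of $\mathbb R$. Scale $w$ down so that (2) holds and $R+\kappa w>0$ outside $x_0$. For $0<\varepsilon\le1$, define
$$V_\varepsilon(t)=\varepsilon^2V(t/\varepsilon^2),\quad T_\varepsilon=V_\varepsilon^{-1}\circ R,\quad g_\varepsilon=T_\varepsilon+\varepsilon w,\quad h_\varepsilon=\varepsilon^2\nu(T_\varepsilon/\varepsilon^2).$$

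Each sublevel set $\{h_\varepsilon\le t\}$ has the form $\{T_\varepsilon\le t'\}$ with $t'\in\varepsilon^2Z$. Its union with $\{g_\varepsilon\le s\}$ is $\{R\le\beta\circ w\}$, where $\beta(u)=V_\varepsilon(\max\{t',s-\varepsilon u\})$. Since $V_\varepsilon'(t')=0$, the function $\beta$ satisfies the assumptions of Lemma 2.3, so the union is convex. By Lemma 2.4, $(g_\varepsilon,h_\varepsilon)$ is $\mathbb R^2_+$-quasiconvex-like. It vanishes at $x_0$. Elsewhere it lies in $\mathbb R_+^2\setminus\{0\}$, because $T_\varepsilon\ge R/\kappa$.

Let $L_\varepsilon(v)=((v_1-v_2)/\varepsilon,\ \varepsilon v_2)$ and $f_\varepsilon=L_\varepsilon(g_\varepsilon,h_\varepsilon)$. Since $|T_\varepsilon-h_\varepsilon|\le\varepsilon^2$ and $|T_\varepsilon-R|\le\varepsilon^2$, we have $f_\varepsilon\to f_0:=(w,0)$ locally uniformly as $\varepsilon\to0$. With $\varphi$ as in Example 3.2, set
$$F(x,y)=f_{\varphi(x)}(y)-f_{\varphi(x)}(x),\qquad C(x)=L_{\varphi(x)}C_+\ \ (x\ne x_0),\qquad C(x_0)=C_+.$$
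Then $F$ is jointly continuous, every cone is pointed, and **h1**–**h6** and (4) hold.

*Remark 3.1* Compactness in (iii) cannot be asserted for $S^*$. Given any bounded $A\subset\Omega$, take $F(x,y)=(R(y)-R(x),0)$, with $C=\mathbb R^2_+$ on $A$ and $C=C_+$ elsewhere. Then **h1**–**h7** hold and $S^*=A\cup\{x_0\}$.

The proof of Theorem 3.1 rests on four lemmas. From the examples we keep only the notation $C_\pm$, $e$ and $\Gamma$.

**Lemma 3.1** *Conditions (i) and (ii) are equivalent.*

*Proof* Let $\psi$ be continuous, quasi-affine and nonconstant on a ball $B\subset\Omega$. For all but countably many $t\in(\inf\psi,\sup\psi)$, the convex set $L=\psi^{-1}(t)$ has empty interior. Fix such a $t$ and put $U_\pm=\{\pm(\psi-t)>0\}$. By (P1), applied to $\{\pm(\psi-t)\ge0\}$, the set $L$ lies in the closure of each of $U_+$ and $U_-$.

Take $z\in L$, and let $N_\pm$ be given by (P2) for $U_\pm$. Since $U_+\cup U_-$ is dense in $B$, we have $N_+=-N_-$. Therefore $L$ has the form (1). A convex hypersurface is totally geodesic, so $L$ is a wall. Thus $B$ has uncountably many walls.

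Conversely, let a ball $B\subset\Omega$ have uncountably many walls. Choose a point and a unit normal on each. By second countability, one of these pairs, $(o,N)$, is a condensation point of the chosen pairs. Identify $M$ with $\mathbb R^n$ by normal coordinates at $o$, with basis $e_1,\dots,e_n$ and $e_n=N$. For $\xi\in\mathbb R^n$, put
$$\Lambda(z,\xi)=v_n+\sum_{j<n}\xi_jv_j,\qquad\text{where }v=\exp^{-1}_{\xi_ne_n}z,$$
and let $H(\xi)=\{z\in B:\Lambda(z,\xi)=0\}$.

A wall whose chosen pair is close to $(o,N)$ crosses the last coordinate axis near $o$, with tangent plane close to $N^\perp$. By (1), it equals $H(\xi)$ for some small $\xi$. Hence, for every small closed ball $\Delta$ about $0\in\mathbb R^n$, the set of $\xi\in\Delta$ for which $H(\xi)$ is a wall is uncountable. It is also closed, since the second fundamental form depends continuously on $\xi$. So it contains a nonempty perfect set $P$.

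We now choose $\Delta$. Take $o_n=0$ and $o_i=\delta e_i\in B$ for $i<n$, with $\delta>0$. Let $a_i=\nabla_\xi\Lambda(o_i,0)$. Then $a_n=-e_n$ and $a_i\in\delta e_i+\mathbb Re_n$ for $i<n$, so these vectors form a basis. Thus there is $c>0$ such that any two distinct vectors $\xi,\eta$ satisfy
$$|\langle a_i,\xi-\eta\rangle|>c|\xi-\eta|\tag{5}$$
for some $i$. We then say that the pair has type $i$. Choose balls $B_i\subset B$ about $o_i$, and then $\Delta$, so small that $|\nabla_\xi\Lambda-a_i|\le c$ on $B_i\times\Delta$. As $\Lambda(z,0)=z_n$, we may also assume that each $B_i$ contains two points at which $\Lambda$ is, respectively, positive and negative for all $\xi\in\Delta$.

There is a Cantor set $\Xi\subset P$ all of whose pairs have one common type. This is an easy case of Galvin's theorem [13, Theorem 19.7], and we recall the argument. There are an index $i$ and a nonempty relatively open $P'\subset P$ such that every nonempty relatively open subset of $P'$ contains a pair of type $i$. Otherwise, $n$ successive shrinkings would produce an isolated point of $P$. Since (5) is an open condition, repeated splitting into small neighborhoods of such pairs yields $\Xi$.

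Order $\Xi$ by the value of $\langle a_i,\xi\rangle$. By (5) and the gradient bound, $\Lambda(z,\cdot)$ is strictly increasing on $\Xi$ for every $z\in B_i$. Let $\lambda$ be a nonatomic Borel probability measure on $\Xi$, and define
$$\Xi_z=\{\xi\in\Xi:\Lambda(z,\xi)>0\},\qquad\psi(z)=\lambda(\Xi_z),\qquad z\in B_i.$$
The function $\psi$ takes the values $0$ and $1$. It is continuous, because $\Lambda(z,\cdot)$ has at most one zero in $\Xi$. For $z\in[a,b]\subset B_i$, convexity of the sides of a wall gives $\Xi_a\cap\Xi_b\subset\Xi_z\subset\Xi_a\cup\Xi_b$. Since $\Xi_a$ and $\Xi_b$ are nested, $\psi$ is quasi-affine. □

The next lemma will replace continuity of the cones. It concerns two quasiconvex functions, one controlled by the other, that decrease in opposite directions.

**Lemma 3.2** *Let $g,h:O\to\mathbb R$ be continuous and quasiconvex. Suppose that, for some $\theta>0$,*
$$\theta|h(a)-h(b)|\le|g(a)-g(b)|\quad\text{whenever $g$ is monotone on }[a,b].\tag{6}$$
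*If $y,q\in O$ and $z\in(y,q)$ satisfy $g(y)<g(z)$ and $h(q)<h(z)$, then $h$ is quasi-affine on a ball about $z$.*

*Proof* Choose balls $B,B',B''$ about $z,y,q$, with closures in $O$, such that $\sup_{B'}g<\inf_Bg$ and $\sup_{B''}h<\inf_Bh$. Shrink $B$ and $B'$ so that every ray from a point of $B'$ through a point of $B$ later meets $B''$. By quasiconvexity, along these rays and within $B$, the function $g$ is nondecreasing and $h$ is nonincreasing.

For $c\in M$, let $X_c=\operatorname{grad}d(\cdot,c)$. In polar coordinates $(r,\omega)$ about $c$, we have $X_c=\partial_r$, and the volume is $J\,dr\,d\omega$ with $J$ smooth and positive. The restriction $g_\omega$ of $g$ to the part of a ray lying in $B$ is continuous and has at most two monotone pieces. Its variation is therefore bounded independently of $\omega$. By slicing [14, Sect. 3.11], the distributional derivative $X_cg$ is a Radon measure on $B\setminus\{c\}$, and
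$$X_cg=J\,dg_\omega(r)\,d\omega,\qquad|X_cg|=J\,|dg_\omega|(r)\,d\omega.$$
The same holds for $h$. From (6) we get $\theta|dh_\omega|\le|dg_\omega|$, and hence
$$\theta|X_ch|\le|X_cg|\quad\text{on }B\setminus\{c\}.\tag{7}$$

Near any point, $n$ suitable fields $X_c$ form a frame. So $dg$ and $dh$ are covector-valued Radon measures on $B$. Write $dg=\xi\mu$ and $dh=\zeta\mu$, where $\mu=|dg|+|dh|$.

Let $c$ range over a countable dense subset of $M$. At every point, the corresponding vectors $X_c$ are dense in the unit sphere. Thus (7) shows that, $\mu$-almost everywhere, $\theta|\zeta(v)|\le|\xi(v)|$ for all tangent vectors $v$. Consequently, $\xi\ne0$ and $\zeta=\rho\xi$ almost everywhere, with $\rho$ bounded and measurable.

For $c\in B'$ we have $X_cg\ge0$ and $X_ch\le0$ on $B$. At each point of $B$, the vectors $X_c$ with $c\in B'$ fill an open subset of the unit sphere. Using a countable dense subset of $B'$, we find at almost every point some $c$ with $\xi(X_c)>0\ge\zeta(X_c)$. Therefore $\rho\le0$ almost everywhere.

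Now take any $c\in B$. On the open set $B_c=B\cap\{g>g(c)\}$, quasiconvexity gives $X_cg\ge0$, so $X_ch=\rho X_cg\le0$. Since $h$ is continuous, it is nonincreasing on every radial interval contained in $B_c$.

Given $[a,b]\subset B$, choose $c$ to minimize $g$ on $[a,b]$. Moving from $c$ to either endpoint, we first traverse a possibly trivial interval on which $g=g(c)$. There $h$ is constant, by (6). The rest of the way lies in $B_c$. Hence $h$ is nonincreasing from $c$ to both endpoints. Thus $-h$ is quasiconvex on $B$, and $h$ is quasi-affine there. □

**Lemma 3.3** *Let $g_k:\Omega\to\mathbb R$ be continuous quasiconvex functions converging pointwise to a continuous function $g$. If $x_k\to x$ in $\Omega$, $y\in O$ and $g_k(x_k)\le g_k(y)$ for all $k$, then $g(x)\le g(y)$.*

*Proof* Suppose that $g(y)<c<g(x)$. Choose $p_0,\dots,p_n\in O\cap\{g<c\}$ such that $0$ is interior to the convex hull of the vectors $\exp_y^{-1}p_i$. This property persists when $y$ is replaced by any point of a small ball $B$ about $y$. For large $k$, the open convex set $O\cap\{g_k<c\}$ contains all the $p_i$. By (P2), it then contains $B$.

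Choose $t\in(0,1)$ such that $z=\exp_x(t\exp_x^{-1}y)$ satisfies $g(z)>c$. The points $y_k=\exp_{x_k}(t^{-1}\exp_{x_k}^{-1}z)$ tend to $y$, and $z\in[x_k,y_k]$. For large $k$, we obtain $g_k(z)\le\max\{g_k(x_k),g_k(y_k)\}<c$. This contradicts $g_k(z)\to g(z)$. □

The last lemma turns a quasi-affine function on an arbitrarily small ball into a map on all of $M$ that is quasiconvex-like for two conflicting cones.

**Lemma 3.4** *If (ii) fails, there are $x_0,x_1\in O$ and a continuous map $f:M\to C_+$ such that $f=0$ near $x_0$, $f(x_1)=e$, and $f$ is both $C_+$-quasiconvex-like and $C_-$-quasiconvex-like.*

*Proof* There is a closed ball $E\subset O$, with center $p$ and radius $r$, that carries a continuous quasi-affine function $\psi$ with $\psi(x_0)<0$ and $\psi(x_1)>1$ at two interior points.

*Step 1: passing to a $C^2$ function.* Let $(a_j,b_j)$, $j\ge1$, be the bounded gaps of $\Gamma$. Choose smooth functions $w_j:M\to[0,1]$, supported in a common compact set, with $w_j=0$ on $E\cap\{\psi\le a_j\}$ and $w_j=1$ on $E\cap\{\psi\ge b_j\}$. Take $0<c_j\le4^{-j}$ so small that $w=\sum_jc_jw_j$ converges in $C^2$. The function
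$$\chi(t)=\sum_jc_j\min\left\{1,\max\left\{0,\frac{t-a_j}{b_j-a_j}\right\}\right\}$$
is continuous, and it is strictly increasing on $[0,1]$.

Put $A=\chi(\Gamma)$. Every element of $A-A$ has the form $\sum_j\epsilon_jc_j$ with $\epsilon_j\in\{-1,0,1\}$. So, for every $k$, the set $A-A$ is covered by $3^k$ intervals of length $4^{-k}$. Hence
$$Z=\tfrac12(A-A)$$
is a compact null set containing $0$.

Let $\tau$ be the Cantor function, and put $\sigma=\tau\circ(\chi|_{[0,1]})^{-1}$. Extend both functions by $0$ to the left and by $1$ to the right. Then $\sigma$ is continuous, nondecreasing and locally constant outside $A$. Moreover,
$$\sigma\circ w=\tau\circ\psi\quad\text{on }E.\tag{8}$$
Indeed, if $\psi(z)$ lies in no bounded gap, then $w(z)=\chi(\psi(z))$. If $\psi(z)\in(a_j,b_j)$, then $w(z)\in[\chi(a_j),\chi(b_j)]$, where $\sigma$ equals $\tau(\psi(z))$.

*Step 2: the map.* Choose $\kappa$ as in (2), and put
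$$V(t)=\kappa\int_0^t\min\{1,\operatorname{dist}(u,Z)\}\,du,\qquad t\ge0.$$
This is an increasing homeomorphism of $[0,\infty)$. Define
$$R=\tfrac12\left(d^2(\cdot,p)-r^2\right),\qquad T=V^{-1}(\max\{R,0\}),$$
$$f=(g,h)=\big(\sigma(w+T),\ -\sigma(w-T)\big).$$
Since $g\ge0$ and $g+h\ge0$, we have $f=g\,e+(g+h)(0,1)\in C_+$. Also $E=\{T=0\}$, so (8) gives $f=(\tau\circ\psi)\,e$ on $E$. In particular, $f=0$ near $x_0$ and $f(x_1)=e$.

*Step 3: convexity of unions.* We verify the assumption of Lemma 2.4. A sublevel set of $g$ that is neither empty nor all of $M$ has the form $\{w+T\le s\}$ with $s\in A$. Such a sublevel set of $h$ has the form $\{w-T\ge t\}$ with $t\in A$. The union of these two sets with $E$ is
$$\{R\le\beta\circ w\},\qquad\text{where }\beta(u)=V(\max\{0,\ s-u,\ u-t\}).$$
The function inside $V$ is piecewise affine, with slopes in $\{0,\pm1\}$. At each corner its value is $0$ or $(s-t)/2$. These values belong to $Z$, where $V'$ vanishes. Hence $\beta\in C^1$, $|\beta'|\le\kappa$, and $\beta'$ is $\kappa$-Lipschitz. By Lemma 2.3, the union is convex. If a sublevel set is empty, omit its term from the maximum. If it equals $M$, there is nothing to prove.

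*Step 4: the two cones.* Let $z\in[a,b]$. If $z\notin E$, Lemma 2.4 gives an endpoint $u$ with $f(u)-f(z)\in\mathbb R^2_+\subset C_+\cap C_-$.

If $z\in E$, write $[a,b]\cap E=[a',b']$, keeping the orientation. Then
$$f(a)-f(a')\in\mathbb R^2_+,\qquad f(b)-f(b')\in\mathbb R^2_+.\tag{9}$$
To see the first inclusion when $a\ne a'$, apply Lemma 2.4 on $[a,a']$ to points tending to $a'$. The second is analogous.

Since $\tau\circ\psi$ is monotone on $[a',b']$, one of $f(a')-f(z)$ and $f(b')-f(z)$ is a nonnegative multiple of $e$, and the other is a nonnegative multiple of $-e$. By (9), one of $f(a)-f(z)$ and $f(b)-f(z)$ lies in $C_+$, and the other lies in $C_-$. □

*Proof of Theorem 3.1* Lemma 3.1 gives (i) ⇔ (ii), and (iii) ⇒ (iv) is immediate.

(ii) ⇒ (iii). Let $G(y)$ be the closure of $\{x\in\Omega:F(x,y)-F(x,x)\in C(x)\}$. By (3) and **h4**, $G(y_0)\subset D$. By **h3**, the set
$$Q(x)=\{y\in\Omega:F(x,y)-F(x,x)\notin C(x)\}$$
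is convex, and it does not contain $x$. So if $x$ lies in the convex hull of a finite subset of $\Omega$, some point $y$ of that subset lies outside $Q(x)$, and then $x\in G(y)$. By Lemma 2.1, $\bigcap_yG(y)$ is nonempty and compact. It contains $S^\sharp$, and it remains to prove the reverse inclusion.

Suppose that $x\in\bigcap_yG(y)$ and $x\notin S^\sharp$. Put $f=F(x,\cdot)$. By the Hahn–Banach theorem, there is a functional $\ell'$ of norm one, nonnegative on $C(x)$, such that $x$ does not minimize $h=\ell'\circ f$. The function $h$ is continuous and quasiconvex. Using (P1), choose $q\in O$ and $y\in(x,q)\subset O$ with
$$h(q)<h(y)<h(x).\tag{10}$$
Since $x\in G(y)$, there are $x_k\to x$ with $F(x_k,y)-F(x_k,x_k)\in C(x_k)$.

The closed linear span $\mathbb Y_0$ of $f(\Omega)$ is separable. After passing to a subsequence, the functionals $\ell_{x_k}$ of **h7** converge pointwise on $\mathbb Y_0$ to a bounded functional $\ell$. By **h2**, the continuous quasiconvex functions $g_k=\ell_{x_k}\circ F(x_k,\cdot)$ converge pointwise to $g=\ell\circ f$. They satisfy $g_k(x_k)\le g_k(y)$, so Lemma 3.3 gives
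$$g(x)\le g(y).\tag{11}$$

For fixed $z\in[a,b]\subset\Omega$, hypotheses **h3** and **h7** provide an endpoint $u$ such that
$$g_k(u)-g_k(z)\ge\theta\|F(x_k,u)-F(x_k,z)\|$$
for infinitely many $k$. Passing to the limit shows that $f$ is $K$-quasiconvex-like for the closed convex cone
$$K=\{v\in\mathbb Y_0:\ell(v)\ge\theta\|v\|\}.$$
By Lemma 2.2, each segment $[a,b]$ has a valley point $m$ for $K$. This point minimizes $g$ on the segment, and
$$\theta|h(a)-h(b)|\le\theta\|f(a)-f(m)\|+\theta\|f(b)-f(m)\|\le g(a)+g(b)-2g(m).$$
If $g$ is monotone on $[a,b]$, the right side equals $|g(a)-g(b)|$. This proves (6).

Now let $m$ be a valley point of $[x,q]$ for $K$. If $m\in[y,q]$, then $f(x)-f(y)\in K$. This vector is nonzero by (10), so $g(x)>g(y)$, contrary to (11). Hence $m\in[x,y)$.

Let $z$ be the first point from $y$ to $q$ at which $h$ equals $\frac12(h(y)+h(q))$. Then $f(z)-f(y)\in K\setminus\{0\}$, so $g(y)<g(z)$. We also have $h(q)<h(z)$. By Lemma 3.2, $h$ is quasi-affine on a ball about $z$. By the choice of $z$, it is not constant on that ball. This contradicts (ii).

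(iv) ⇒ (ii). Suppose that (ii) fails, and take $f,x_0,x_1$ from Lemma 3.4. Let $B\subset O$ be a ball about $x_0$, of radius $\delta$, on which $f=0$. Put $\eta=\min\{\delta,d(\cdot,x_0)\}$ and
$$f_x(y)=f(y)+d(x,x_0)\,\eta(y)\,(1,1),\qquad F(x,y)=f_x(y)-f_x(x).$$
Let $C(x)=C_+$ for $x\ne x_0$, and $C(x_0)=C_-$. Then $F$ is jointly continuous and vanishes on the diagonal, and **h1**, **h2** and **h5**–**h7** hold.

Hypothesis **h3** holds at $x_0$, because $f_{x_0}=f$ is $C_-$-quasiconvex-like. For $x\ne x_0$, we apply Lemma 2.2 with the cone $C_+$. On a segment that misses $B$, the map $f_x-f$ is constant. On a segment that meets $B$, the point nearest to $x_0$ is a valley point of $\eta$. It is also a valley point of $f$, since $f$ vanishes there and takes values in $C_+$. In both cases $f_x$ has a valley point, which proves **h3**.

Finally, for $x\ne x_0$,
$$F(x,x_0)=-f(x)-d(x,x_0)\,\eta(x)\,(1,1)\in-\operatorname{int}C_+,$$
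while $F(x_0,x_1)=e\in-\operatorname{int}C_-$. Thus (4) holds, so **h4** is satisfied and $S^*=\varnothing$. Hence (iv) fails. □

## 4 Conclusions

For single-valued, separately continuous bifunctions and uniformly pointed cones, the validity of the existence assertion of [6] is a local geometric property of the feasible set. If one ball has uncountably many walls, a jump of the cone at a single point can remove every solution. Otherwise, the cones may vary without any continuity, and a solution exists in the stronger sense of $S^\sharp$. We have treated only the quasiconvex-like hypothesis **h3**. We do not know whether a similar criterion holds under other notions of cone convexity.
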